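\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assu}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\begin{document}

\newcommand{\A}{\bm{A}} \newcommand{\B}{\bm{B}} \newcommand{\G}{\bm{G}}
\newcommand{\bH}{\bm{H}} \newcommand{\I}{\bm{I}} \newcommand{\M}{\bm{M}}
\newcommand{\N}{\bm{N}} \newcommand{\bP}{\bm{P}} \newcommand{\bS}{\bm{S}}
\newcommand{\U}{\bm{U}} \newcommand{\W}{\bm{W}} \newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}} \newcommand{\bb}{\bm{b}} \newcommand{\bd}{\bm{d}}
\newcommand{\g}{\bm{g}} \newcommand{\h}{\bm{h}} \newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}} \newcommand{\w}{\bm{w}} \newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}} \newcommand{\z}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}} \newcommand{\bphi}{\bm{\phi}}
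\newcommand{\bpsi}{\bm{\psi}} \newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\Ustar}{{\U^\star}} \newcommand{\Xstar}{{\X^\star}}
\newcommand{\Bstar}{{\B^\star}} \newcommand{\xstar}{\x^\star}
\newcommand{\SD}{\mathrm{SD}_2} \newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon} \newcommand{\trunc}{\mathrm{trunc}}
\newcommand{\diag}{\mathrm{diag}}

\title{Low Rank Column-wise Sensing via AltGDmin:\\
A Simpler Proof and a Guarantee Linear in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Vaswani's guarantee for the
Alternating Gradient Descent (GD) and Minimization (AltGDmin) algorithm for
low rank column-wise sensing. A single matrix norm bound controls the
initialization, the minimization step and the gradient. The proof also removes
the term of the sample complexity that is quadratic in the rank.
\end{abstract}

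\section{Introduction}
In low rank column-wise sensing (LRCS), each column of a low rank matrix is
observed through its own random projections. Nayer and Vaswani \cite{nv}
introduced AltGDmin for this problem. Closely related algorithms were studied
for multi-task representation learning in \cite{fedrep,thek}. The simplest
analysis that we know is that of Vaswani \cite{simple}; see also
\cite{noisy,mono}. This note proves the main theorem of \cite{simple} by a
simpler argument that relies only on textbook probability. For an $n\times q$
matrix of rank $r$, with bounded condition number and incoherence, it lowers
the number of samples from order $(n+q)r(r+\log(1/\eps))$ to order
$(n+q)r\log(1/\eps)$.

\section{Problem statement, notation, and algorithm}

\subsection{Problem statement, assumption and notation}
Let $\Xstar=[\xstar_1,\dots,\xstar_q]$ be an $n\times q$ matrix of rank $r$. We
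observe
\[
\y_k=\A_k\xstar_k,\qquad k\in[q]:=\{1,\dots,q\},
\]
where the $\A_k$ are known, independent $m\times n$ matrices with i.i.d.\
standard Gaussian entries. Write $\Xstar=\Ustar\Bstar$, where $\Ustar$ holds the
$r$ left singular vectors. Let $\sigma^\star_{\max},\sigma^\star_{\min}$ be the
extreme nonzero singular values and
$\kappa:=\sigma^\star_{\max}/\sigma^\star_{\min}$.

\begin{assu}[Right incoherence]\label{incoh}
For every $k$, $\|\xstar_k\|^2\le\mu^2r\,{\sigma^\star_{\max}}^2/q$.
\end{assu}

\subsubsection{Notation}
The Euclidean and operator norms are $\|\cdot\|$, and
$\M^\dag:=(\M^\top\M)^{-1}\M^\top$. For $n\times r$ matrices with orthonormal
columns, the subspace distance
\[
\SD(\U_1,\U_2):=\|(\I-\U_1\U_1^\top)\U_2\|
\]
equals $(1-\sigma_{\min}^2(\U_1^\top\U_2))^{1/2}$, so it is symmetric. The
letters $c,C$ stand for positive numerical constants that may change between
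uses. We write $\|Y\|_{L^p}:=(\E|Y|^p)^{1/p}$. A random vector $\z$, centered
or not, is called \emph{sub-Gaussian} if $\E\exp(c(\bu^\top\z)^2)\le2$ for all
unit $\bu$. This property survives adding a bounded number of such vectors and
multiplying by a random scalar in $[-1,1]$, whatever the dependence.

\subsection{Review of the AltGDmin algorithm \cite{nv}}
The rows of the measurements are split into $2T+2$ disjoint batches. Below,
$\ell$ is the number of rows per column in the batch being used.

\emph{Initialization.} From the first batch compute
$\alpha:=9\kappa^2\mu^2\sum_k\|\y_k\|^2/(\ell q)$. From the second, form the
matrix $\X_0$ with columns $\ell^{-1}\A_k^\top\trunc(\y_k,\alpha)$, where
$\trunc$ sets to zero the entries of magnitude above $\sqrt\alpha$. Let $\U_0$
hold the top $r$ left singular vectors of $\X_0$.

\emph{Iteration $t=1,\dots,T$.} Put $\U=\U_{t-1}$.
\begin{enumerate}
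\item On a new batch, compute $\bb_k:=(\A_k\U)^\dag\y_k$ and $\x_k:=\U\bb_k$
for all $k$.
\item On another new batch, compute
\[
\widetilde\U:=\U-\eta\sum_k\A_k^\top(\A_k\x_k-\y_k)\bb_k^\top,
\]
and orthonormalize it by QR to get $\U_t=\U^+$.
\end{enumerate}
The output is $\U_T$ together with the $\x_k$ of iteration $T$.

\section{New Guarantee}
Give $m_0$ rows per column to each of the first two and the last two batches,
and $m_1\le m_0$ to each of the others. This uses $4m_0+2(T-1)m_1$ samples per
column.

\begin{theorem}\label{main}
Let Assumption \ref{incoh} hold and let $0<\eps\le1/2$. Take
$\eta=0.4/(\ell{\sigma^\star_{\max}}^2)$ and
$T=\lceil C\kappa^2\log(1/\eps)\rceil$. If
\begin{equation}\label{batch}
m_1q\ge C\kappa^2\mu^2(n+q)r,\qquad m_0\ge C\log(n+q),
\end{equation}
then, with probability (w.p.) at least $1-n^{-10}$,
\[
\SD(\U_T,\Ustar)\le\eps,\quad
\|\x_k-\xstar_k\|\le\eps\|\xstar_k\|\ \text{ for all }k.
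\]
In particular, with $m_0=\lfloor m/8\rfloor$ and $m_1=\lfloor m/(8T)\rfloor$, it
suffices that the total number $m$ of samples per column obeys
\begin{equation}\label{total}
mq\ge C\kappa^4\mu^2(n+q)r\log\tfrac1\eps,\quad m\ge C\log(n+q).
\end{equation}
The iterations take time $O(mqnrT)$. When the columns are distributed over
nodes, each node sends $nrT$ scalars during the iterations.
\end{theorem}

\begin{proof}
Section \ref{sec:iter} treats one iteration and Section \ref{sec:init} treats
the initialization. Appendix \ref{app} combines them.
\end{proof}

\subsection{Discussion}
Theorem 3.1 of \cite{simple} states the same conclusion, for the same $\eta$ and
$T$, under the conditions
\begin{gather*}
mq\ge C\kappa^4\mu^2(n+q)r\big(\kappa^4r+\log(1/\eps)\big),\\
m\ge C\max(\log n,\log q,r)\log(1/\eps).
\end{gather*}
These imply \eqref{total}. The term $\kappa^8r^2$ is no longer needed.

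Two changes simplify the proof. First, \cite{simple} runs separate
concentration arguments for the minimization step and for the gradient, and
takes four initialization results from \cite{nv}. Here the error in each of
the three stages is a matrix with independent sub-Gaussian columns times a
diagonal matrix, so Lemma \ref{net} bounds all of them. Second, \cite{simple}
controls the QR step through the norm of the whole gradient, which requires a
starting distance of order $1/(\sqrt r\kappa^2)$. But the main part of the
gradient is orthogonal to $\U$, so it can only lengthen the vectors being
normalized. Distance $1/2$ is then close enough, and no bounds on the singular
values of $[\bb_1,\dots,\bb_q]$ or of the triangular QR factor are needed.

Summed over the $T$ iterations, the per-iteration requirements in
\cite{simple} exceed the $\log(1/\eps)$ terms displayed above by a factor
$\kappa^2$, and the failure probability grows with $T$; compare
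\cite[Cor.~2.1]{noisy}. We obtain the stated totals and the stated probability.
This is the only purpose of the set $J$ and of Burkholder's inequality below:
if every batch has $C\log(n+q)$ rows and a failure probability of order
$Tn^{-10}$ is acceptable, a union bound replaces both.

The sample count in \cite{simple} enlarges only the initialization batches. We
also enlarge those of the last iteration, and use this only for the column-wise
bound. Equal batches are the case $m_0=m_1$ of Theorem \ref{main}. The second
condition in \eqref{total} then becomes $m\ge C\kappa^2\log(n+q)\log(1/\eps)$,
which the argument of \cite{simple} needs as well.

Several ingredients are borrowed. Comparing $\bb_k$ with $\U^\top\xstar_k$, and
projecting the update away from $\Ustar$, follow \cite{nv,simple}. Contraction
from a constant distance was shown in \cite{fedrep}, with higher powers of $r$.
The noiseless form of our update is the mean update of the matrix Krasulina
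method \cite{tang}. The conditioning in Lemma \ref{cond} is standard. It is used
in \cite{nv} to find the mean of $\X_0$, and \cite{clp} exploits Gaussian
structure for a sharp analysis of rank one alternating minimization. The law of
the least squares error and the perturbation bound in Section \ref{sec:init}
are classical.

\section{New proof: GDmin iterations}\label{sec:iter}

\subsection{Definitions and preliminaries}
Rescale so that $\sigma^\star_{\max}=1$, and put $\beta:=\mu\sqrt{r/q}$. Then
$\|\xstar_k\|\le\beta$ and $q\beta^2\ge\|\Xstar\|_F^2\ge r/\kappa^2$. So
\eqref{batch} gives, for every batch,
\begin{equation}\label{ell}
\ell\ge C\kappa^2\beta^2(n+q)\ge Cr .
\end{equation}

We condition on the past, so that $\U$ is fixed, and let
$\delta:=\SD(\U,\Ustar)$. Define
\[
\G:=\U^\top\Xstar,\quad \W:=\Xstar-\U\G,\quad \bP:=\I-\Ustar\Ustar^\top .
\]
With $\A_k$ from the gradient batch, let
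$\h_k:=\ell^{-1}\A_k^\top\A_k(\x_k-\xstar_k)$. A matrix and its columns share a
letter. Thus $\widetilde\U=\U-0.4\,\bH\B^\top$, and
\begin{equation}\label{basic}
\begin{gathered}
\U^\top\W=0,\qquad \bP\W=-\bP\U\G,\qquad \|\G\|\le1,\\
\|\bP\U\|=\delta,\qquad \|\w_k\|\le\delta\|\xstar_k\| .
\end{gathered}
\end{equation}

Besides the Hoeffding and Bernstein inequalities \cite[Ch.~2]{versh}, we use the
following standard facts.

\begin{fact}\label{facts}
(a) Let $\chi_d$ be the norm of a standard Gaussian vector in $\mathbb R^d$.
Then $\chi_d-\sqrt d$ is sub-Gaussian \cite[Thm.~3.1.1]{versh}. The formula
$\E\chi_d^p=2^{p/2}\Gamma(\frac{d+p}2)/\Gamma(\frac d2)$, $p>-d$, gives
$\|\chi_d\|_{L^p}\le C\sqrt{d+p}$ for $p\ge1$, and
$\|1/\chi_d\|_{L^p}\le C/\sqrt d$ for $1\le p\le d/2$.

(b) (Burkholder \cite{burk}) Martingale differences $Y_1,\dots,Y_t$ satisfy
$\|\sum_sY_s\|_{L^{24}}\le C\sqrt t\max_s\|Y_s\|_{L^{24}}$.
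\end{fact}

\begin{lemma}\label{cond}
Fix $\x\ne0$ and $\alpha\in[0,\infty]$. Let $\A$ be $\ell\times n$ standard
Gaussian, $\y:=\A\x$, $\tilde\y:=\trunc(\y,\alpha)$ and
$\lambda:=\|\tilde\y\|/(\sqrt\ell\|\x\|)$. Then, for a sub-Gaussian $\bpsi$,
\[
\ell^{-1}\A^\top\tilde\y=\lambda^2\x+\lambda\|\x\|\,\bpsi/\sqrt\ell .
\]
\end{lemma}
\begin{proof}
Write $\A=\y\x^\top/\|\x\|^2+\A_\perp$, where $\A_\perp$ is independent of $\y$.
Since $\y^\top\tilde\y=\|\tilde\y\|^2$, the identity holds with
$\bpsi=\A_\perp^\top\tilde\y/\|\tilde\y\|$ (use a fixed unit vector if
$\tilde\y=0$). Given $\y$, this vector is
$\mathcal N(0,\I-\x\x^\top/\|\x\|^2)$.
\end{proof}

\begin{lemma}\label{net}
If $\Z$ has at most $n$ rows and $q$ independent sub-Gaussian columns, then
$\Pr(\|\Z\|^2>C(n+q+s))\le e^{-s}$ for all $s\ge0$.
\end{lemma}
\begin{proof}
The columns of $\E\Z$ have bounded norm, so $\|\E\Z\|\le C\sqrt q$. For unit
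$\bu,\bv$, Hoeffding's inequality gives
$\Pr(\bu^\top(\Z-\E\Z)\bv>a)\le2e^{-ca^2}$. The norm of a matrix is at most
twice the maximum of its bilinear form over $1/4$-nets of the two spheres, and
these need at most $9^{n+q}$ pairs \cite[Sec.~4.4]{versh}. Take a union bound
with $a^2=C(n+q+s)$.
\end{proof}

\subsection{Minimization step}
Fix a column, drop its index, and suppose that $\omega:=\|\w\|>0$. Since
$\xstar=\U\g+\w$,
\[
\bb=\g+\omega\bxi,\qquad \bxi:=\M^\dag(\A\w/\omega),\qquad \M:=\A\U .
\]
Because $\U^\top\w=0$, the matrix $\M$ and the vector $\A\w/\omega$ are
independent and standard Gaussian. Given $\M$, for unit $\bu$, the variable
$\bu^\top\bxi$ is therefore centered Gaussian with variance
$\bu^\top(\M^\top\M)^{-1}\bu$. The reciprocal of this variance has law
$\chi^2_{\ell-r+1}$. Indeed, after a rotation, it is the squared distance from
the first column of $\M$ to the span of the others. One-dimensional marginals
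determine a law, so $\bxi$ is distributed as $\bphi/\chi$, with
$\bphi\sim\mathcal N(0,\I_r)$ and $\chi\sim\chi_{\ell-r+1}$ independent. The
algorithm sees this batch only through $\bxi$, so we may take
\[
\bxi=\bphi/\chi .
\]

\subsection{The gradient and the two deviation bounds}
The residual $\bd:=\x-\xstar=\omega\U\bxi-\w$ has norm
$\omega\sqrt{1+\|\bxi\|^2}$ and is independent of the gradient batch. Lemma
\ref{cond} with $\alpha=\infty$ gives
$\h=\lambda^2\bd+\lambda\|\bd\|\bpsi/\sqrt\ell$, where
$\sqrt\ell\lambda\sim\chi_\ell$. With $a:=\sqrt\ell/\chi$, we get
\begin{align*}
\tfrac{\sqrt\ell}{\omega}(\bb-\g)&=a\,[\bphi],\\
\tfrac{\sqrt\ell}{\omega}(\h+\w)&=\lambda^2a\,[\U\bphi]
 +(1+\lambda)\big[\sqrt\ell(1-\lambda)\w/\omega\big]\\
&\quad+\lambda\sqrt{1+\|\bxi\|^2}\,[\bpsi].
\end{align*}
Every vector in square brackets is sub-Gaussian. Each of their coefficients,
and also $1+\|\bxi\|$, is at most
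\[
\tau:=(1+\lambda)^2(1+a)(1+\|\bphi\|/\sqrt\ell).
\]
Dividing the two right-hand sides by $\tau$ thus gives sub-Gaussian vectors
$\z'$ and $\z$, respectively. Moreover, $\|\bb-\g\|\le\|\bd\|\le\tau\omega$ and
$\|\bb\|\le(1+\|\bxi\|)\beta\le\tau\beta$.

By Fact \ref{facts}(a) and $\ell\ge2r$, each of the four factors of $\tau$ has
bounded $L^{\ell/4}$ norm. H\"older's inequality gives
$\|\tau\|_{L^{\ell/16}}\le K/e$ for a numerical constant $K\ge e$, which we now
fix. If $\omega=0$, then $\bb=\g$ and $\h=0$, and we take $\tau=1$ and
$\z,\z'$ zero. Collecting the columns gives the next lemma.

\begin{lemma}\label{column}
There are independent triples $(\tau_k,\z_k,\z_k')$, with $\tau_k\ge1$ and
$\z_k,\z'_k$ sub-Gaussian, such that, for
$\bS:=\diag(\tau_k\|\w_k\|/\sqrt\ell)$,
\begin{enumerate}
\item $\B=\G+\Z'\bS$ and $\bH=-\W+\Z\bS$;
\item $\|\bb_k-\g_k\|\le\|\x_k-\xstar_k\|\le\tau_k\delta\|\xstar_k\|$ and
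$\|\bb_k\|\le\tau_k\beta$;
\item $\E(\tau_k/K)^{\ell/16}\le e^{-\ell/16}$.
\end{enumerate}
\end{lemma}

One scalar now summarizes the noise of the iteration. With
$J:=\{k:\tau_k>K\}$ and the constant $C$ of Lemma \ref{net}, let
\[
Q:=\max\{\|\Z\|^2,\|\Z'\|^2,C(n+q)\}+\ell\sum_{k\in J}\tau_k^4 .
\]
By Lemma \ref{net}, the maximum exceeds $C(n+q)$ by a variable of bounded
$L^{24}$ norm. The $q$ variables $\ell\tau_k^4\mathbf 1_{k\in J}$ are
independent. Since $\ell/16\ge96$, item 3 bounds their 24th moments by
$\ell^{24}K^{96}e^{-\ell/16}\le C$. Fact \ref{facts}(b) therefore gives
\begin{equation}\label{Q}
\E Q\le C(n+q),\qquad \|Q-\E Q\|_{L^{24}}\le C\sqrt q .
\end{equation}

Split $\bS=\bS_1+\bS_2$, where $\bS_2$ keeps the entries indexed by $J$. By
\eqref{basic}, item 2 and $\sum_{k\in J}\tau_k^4\le Q/\ell$,
\begin{gather*}
\|\bS_1\|\le K\delta\beta/\sqrt\ell,\qquad
\|\Z'\bS_2\|_F\le\beta\sqrt{Q/\ell},\\
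\|\B\bS_2\|_F\le\delta\beta^2\sqrt Q/\ell .
\end{gather*}
Put $\rho:=2K\beta\sqrt{Q/\ell}$. As $\|\Z\|,\|\Z'\|\le\sqrt Q$, the triangle
inequality gives, for every unit $\bv\in\mathbb R^r$,
\begin{equation}\label{dev}
\|\B-\G\|\le\rho,\quad
\|\Z\bS\B^\top\bv\|\le\delta\rho\,(\|\B^\top\bv\|+\rho).
\end{equation}

\subsection{GD step}
This step is deterministic. Fix a unit $\bv\in\mathbb R^r$ and set
\[
\gamma:=\|\G^\top\bv\|,\quad \bu:=(\U+0.4\,\W\B^\top)\bv,\quad
\tilde\bu:=\widetilde\U\bv .
\]
By \eqref{basic}, $\U^\top\bu=\bv$, so $\|\bu\|\ge1$. Also
$\bP\bu=\bP\U(\bv-0.4\,\G\B^\top\bv)$. Since $\|\G\|\le1$,
\begin{align*}
\|\bv-0.4\,\G\B^\top\bv\|^2
&\le1-0.8\,\bv^\top\G\B^\top\bv+0.4\|\B^\top\bv\|^2\\
&=1-0.4\gamma^2+0.4\|(\B-\G)^\top\bv\|^2 .
\end{align*}
Now use $\sqrt{1+x}\le1+x/2$, the identity
$\tilde\bu-\bu=-0.4\,\Z\bS\B^\top\bv$, and \eqref{dev}:
\begin{align*}
\|\bP\bu\|&\le\delta(1-0.2\gamma^2+0.2\rho^2),\\
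\|\tilde\bu-\bu\|&\le0.4\,\delta\rho(\gamma+2\rho)
\le\delta(0.1\gamma^2+1.2\rho^2).
\end{align*}
Resolve $\tilde\bu/\|\tilde\bu\|$ along and orthogonally to $\bu$. The first
part has length at most $1\le\|\bu\|$. The second has length
$\sin\angle(\bu,\tilde\bu)\le\|\tilde\bu-\bu\|/\|\bu\|$. Hence
\begin{equation}\label{ratio}
\frac{\|\bP\tilde\bu\|}{\|\tilde\bu\|}\le\|\bP\bu\|+\|\tilde\bu-\bu\|
\le\delta(1-0.1\gamma^2+1.4\rho^2).
\end{equation}
The maximum of the left side over $\bv$ is $\SD(\U^+,\Ustar)$. (If
$\tilde\bu=0$ for some $\bv$, the middle expression is at least $1$ for that
$\bv$, and so still bounds this distance.) Finally,
\[
\gamma^2\ge\|\Ustar^\top\U\bv\|^2/\kappa^2\ge(1-\delta^2)/\kappa^2 .
\]
This establishes the one-step bound.

\begin{theorem}\label{step}
Under Assumption \ref{incoh} and \eqref{ell}, for every fixed $\U$, there is a
random variable $Q\ge0$ satisfying \eqref{Q} such that
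\[
\SD(\U^+,\Ustar)\le\delta\Big(1-\frac{1-\delta^2}{10\kappa^2}
+\frac{C\beta^2Q}{\ell}\Big).
\]
\end{theorem}

\section{New proof: Initialization}\label{sec:init}
For a standard Gaussian $\zeta$, $\E[\zeta^2\mathbf 1_{|\zeta|\le2}]>0.7$. By
Bernstein's inequality, $\ell$ independent copies satisfy
\begin{equation}\label{scalar}
\frac12\le\frac1\ell\sum_i\zeta_i^2\mathbf 1_{|\zeta_i|\le2}
\le\frac1\ell\sum_i\zeta_i^2\le2
\end{equation}
w.p.\ at least $1-4e^{-c\ell}$. So, w.p.\ at least $1-8qe^{-c\ell}$,
\eqref{scalar} holds for the entries of $\y_k/\|\xstar_k\|$, for all nonzero
columns and both batches. On this event,
\[
\alpha\ge4.5\,\kappa^2\mu^2\|\Xstar\|_F^2/q\ge4\beta^2\ge4\|\xstar_k\|^2 ,
\]
so truncation keeps every entry with $|\zeta_i|\le2$.

Given the first batch, apply Lemma \ref{cond} to each column of $\X_0$, taking
$\lambda_k=1$ and $\bpsi_k=0$ if $\xstar_k=0$. With $\bLam:=\diag(\lambda_k)$,
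\[
\X_0=\Xstar\bLam^2+\N,\qquad
\N:=\bm\Psi\,\diag(\lambda_k\|\xstar_k\|/\sqrt\ell).
\]
On the event above, $1/2\le\lambda_k^2\le2$ for all $k$. Thus
$\sigma_r(\Bstar\bLam^2)\ge1/(2\kappa)$. Outside a further event of probability
$e^{-13(n+q)}$, Lemma \ref{net} applied to $\bm\Psi$ gives
$\|\N\|\le C\beta\sqrt{(n+q)/\ell}$. This is at most $1/(8\kappa)$ by
\eqref{ell}. Since $\Xstar\bLam^2$ has rank $r$, we have
$\sigma_{r+1}(\X_0)\le\|\N\|$, and so
\begin{align*}
\frac{\SD(\U_0,\Ustar)}{2\kappa}
&\le\|(\I-\U_0\U_0^\top)\Xstar\bLam^2\|\\
&\le\sigma_{r+1}(\X_0)+\|\N\|\le\frac1{4\kappa}.
\end{align*}
We record the outcome.

\begin{theorem}\label{init}
Under Assumption \ref{incoh} and \eqref{batch}, $\SD(\U_0,\Ustar)\le1/2$ w.p.\
at least $1-(n+q)^{-12}$.
\end{theorem}

\appendices
\section{Proof of Theorem \ref{main}}\label{app}
Let $\delta_t:=\SD(\U_t,\Ustar)$, and let $Q_t$ be the variable of Theorem
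\ref{step} at iteration $t$. It satisfies \eqref{Q} conditionally on the past,
whatever the value of $\U_{t-1}$. Apply Fact \ref{facts}(b) to the differences
$Q_s-\E[Q_s\mid\text{past}]$, and then Markov's inequality. For a large enough
numerical constant $C_1$,
\[
\Pr\Big(\sum_{s\le t}Q_s>C_1t(n+q)\Big)
\le\Big(\frac{\sqrt{tq}}{t(n+q)}\Big)^{24}.
\]
These probabilities sum over $t\ge1$ to at most $2(n+q)^{-12}$. Suppose that
none of these events occurs and that $\delta_0\le1/2$. If
$\delta_0,\dots,\delta_{t-1}\le1/2$, then Theorem \ref{step} and $1+x\le e^x$
give
\[
\delta_t\le\frac12\exp\Big(-\frac{3t}{40\kappa^2}
+\frac{CC_1\beta^2(n+q)t}{m_1}\Big)\le\frac12e^{-t/(20\kappa^2)},
\]
provided the constant in \eqref{batch} is large enough. By induction, this
holds for all $t\le T$.

In the last iteration, item 3 of Lemma \ref{column} shows that
$\max_k\tau_k\le K$, except w.p.\ at most $qe^{-m_0/16}\le(n+q)^{-12}$. Item 2
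then gives $\|\x_k-\xstar_k\|\le K\delta_{T-1}\|\xstar_k\|$ for all $k$. Both
error bounds follow once $T\ge1+20\kappa^2\log(K/\eps)$, which our choice of
$T$ ensures. Together with Theorem \ref{init}, the failure probability is at
most $4(n+q)^{-12}\le n^{-10}$.

In one iteration, forming the matrices $\A_k\U$, solving the least squares
problems, and computing the gradient and its QR step cost $O(\ell qnr)$ in all,
and $\ell\le m$. A node sends only its $n\times r$ share of the gradient. This
gives the two complexity claims. \hfill$\square$

\end{document}
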